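# The Limits of Blending in Off-Policy Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained, in the worst case, by blending off-policy $j$-step returns as the MAGIC estimator does (Thomas & Brunskill, 2016). Our setting has one known behavior policy, a fixed initial state and model, and arbitrary history-dependent rewards for which the model's temporal-difference errors are bounded. For every horizon, sample size, and absolutely continuous pair of policies, we find the worst-case mean squared error of the weighted doubly robust (WDR) estimator up to universal constants. No convex blend improves on it by more than a constant factor, even when its weights are chosen with knowledge of the true value. In normalized units, this error can be of the order of the square root of the minimax mean squared error, and it is never of larger order. There are problems of horizon $L$ in which $O(L^2)$ trajectories suffice for a fixed accuracy, but every blend needs more than $2^{L/2}$. The median of three WDR estimates closes the gap.

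## 1. Introduction

The data available for judging a new policy is often limited to what an earlier policy produced, so it matters whether an estimator uses that data fully. Thomas & Brunskill (2016) proposed two widely used estimators for this *off-policy policy evaluation* (OPE) problem. WDR normalizes the importance weights in the doubly robust (DR) estimator of Jiang & Li (2016). MAGIC blends *$j$-step returns*, which use WDR through time $j$ and a model afterwards, with weights that minimize an estimate of the *mean squared error* (MSE).

Their theoretical results concern consistency, and they suggest that better estimates of bias and covariance might improve MAGIC. We ask how far such improvements can go, and how much more can be gained by abandoning blending. We fix the dynamics, the two policies, the initial state, and the model. We then take the worst case over rewards that may depend on the history and that keep the model's temporal-difference errors in $[-1,1]$.

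Our first contribution is a lower bound on every blend, together with a matching upper bound on WDR (Theorems 1 and 2). Both equal an explicit function of the importance weights, up to constants that do not depend on the horizon, discount, policies, or sample size. The lower bound holds even for a clairvoyant blend that reports the convex combination closest to the true value. Theorem 3 gives a second lower bound, for arbitrary functions of the returns.

Our second contribution is the largest possible gap between blending and the best estimator. With errors measured relative to the effective horizon, an estimator can at most square the MSE of blending, up to a constant. At accuracy $\Theta(\eta)$ it can save at most a factor $2^{O(1/\eta)}$ in data. Both limits are attained with two actions and action-probability ratios at most two (Theorems 5 and 6 and Corollary 1). In finite, irreducible, discounted problems with heavy-tailed weights, we find the exact convergence rate of each. The rates differ whenever the two policies have the same support (Theorem 7).

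The best estimator needs no additional information. The median of three WDR estimates, computed on disjoint parts of the data, is minimax optimal up to a universal constant in every problem of our setting (Theorem 4).

## 2. Notation

A trajectory is $(S_0,A_0,R_0,S_1,\dots)$, with finite sets of observed states and actions. The distribution of the next state may depend on all earlier states and actions. The horizon is $L\le\infty$ and the discount is $\gamma\in(0,1]$, with $\gamma<1$ if $L=\infty$. Sums over $t$ run over $0\le t<L$.

The data consists of $n$ independent trajectories, indexed by superscripts. We write $\mathbf E_b$ and $\mathbf E_e$ for expectations over one trajectory of the behavior policy $\pi_b$ and the evaluation policy $\pi_e$, and $\mathbf E$ for expectation over the data. Let

$$\rho_t:=\prod_{s=0}^t\frac{\pi_e(A_s|S_s)}{\pi_b(A_s|S_s)},\qquad w_t^i:=\frac{\rho_t^i}{\sum_{k=1}^n\rho_t^k},$$

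where $w_t^i:=0$ if the denominator is zero.

The model supplies $\hat q(s,a)$ and $\hat v(s)=\sum_a\pi_e(a|s)\hat q(s,a)$, with $\hat v(S_L)=0$ if $L$ is finite. Its *temporal-difference* (TD) error is $\delta_t:=R_t+\gamma\hat v(S_{t+1})-\hat q(S_t,A_t)$. With initial state $s_0$, the $j$-step return of Thomas & Brunskill (2016, Appendix H.1) is

$$\hat v(s_0)+\sum_{t\le j}\gamma^t\sum_{i=1}^n w_t^i\delta_t^i,\qquad j\in\{-1,0,1,\dots,\infty\}.\tag{1}$$

The case $j=-1$ is the model's estimate, and $j=\infty$ is WDR. Replacing $w^i_t$ by $\rho_t^i/n$ gives the *unnormalized* returns, the last of which is DR.

Let $\Gamma:=\sum_t\gamma^t$, $\alpha_t:=\gamma^t/\Gamma$, and $h_t:=\sum_{s\ge t}\alpha_s$. From every value and estimate we subtract $\hat v(s_0)$ and then divide by $\Gamma$. The model terms telescope in expectation under $\pi_e$. In these units, the value of $\pi_e$ and the $j$-step return are therefore

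$$v=\sum_t\alpha_t\mathbf E_e[\delta_t],\qquad g^{(j)}=\sum_{t\le j}\alpha_t\sum_i w_t^i\delta_t^i.$$

We write $u_+:=\max\{u,0\}$. The letters $c$ and $C$ denote positive universal constants. We have not optimized any constants.

## 3. Worst-Case Off-Policy Policy Evaluation (OPE)

A *problem* specifies everything above except the rewards. An *environment* specifies each $R_t$ as a function of $(U,S_0,A_0,\dots,A_t,S_{t+1})$. Here $U$ is a hidden random seed, drawn anew for each trajectory and independent of the states and actions. Rewards can thus depend on things that the current observation does not reveal, as in the ModelFail and Hybrid domains of Thomas & Brunskill (2016). We use three assumptions throughout.

**Assumption 1** (One behavior policy, absolute continuity). *All trajectories come from $\pi_b$, both policies are known, and $\pi_e(a|s)>0$ implies $\pi_b(a|s)>0$.*

**Assumption 2** (Fixed model and start). *The model does not depend on the data, and $S_0=s_0$.*

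**Assumption 3** (Bounded TD errors). *$|\delta_t|\le1$ for all $t$.*

Replacing the bound in Assumption 3 by another number simply rescales all errors. Since $\delta_t$ determines $R_t$, we describe environments by their TD errors.

For a given problem we compare four risks. Each supremum is over the environments that satisfy Assumption 3.

- $\mathcal R_n^{\rm WDR}:=\sup\mathbf E[(g^{(\infty)}-v)^2]$ is the risk of WDR.
- $\mathcal R_n^{\rm blend}:=\sup\mathbf E\big[\operatorname{dist}(v,[\inf_jg^{(j)},\sup_jg^{(j)}])^2\big]$ is the risk of the clairvoyant convex blend.
- $\mathcal R_n^\star:=\inf_{\tilde v}\sup\mathbf E[(\tilde v-v)^2]$ is the minimax risk, over all estimators $\tilde v$ that know the problem.
- $\mathcal R_n^{\rm ret}$ is the same infimum over estimators that see all states and actions, but see the rewards only through the sequence $(g^{(j)})_j$.

## 4. Weighted Doubly Robust (WDR) Estimator

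For a single time step, WDR is self-normalized importance sampling. Its MSE is then at most $4\mathbf E_b[\rho_0^2]/n$ (Agapiou et al., 2017). Finer results assume that the log-weight concentrates (Chatterjee & Diaconis, 2018) or that the weight has suitable moments (Deligiannidis et al., 2024). We need a bound that is tight for every weight distribution, and that loses nothing when the errors of many time steps are added.

The relevant quantity clips each weight at the sample size:

$$\Psi_n:=\underbrace{\frac1n\mathbf E_b\Big[\Big(\sum_t\alpha_t\min\{\rho_t,n\}\Big)^2\Big]}_{=:\sigma^2}+\Big(\underbrace{\sum_t\alpha_t\mathbf E_b[(\rho_t-n)_+]}_{=:b}\Big)^2.\tag{2}$$

The first term measures the influence of individual trajectories. The second measures the probability mass that is removed by clipping.

**Theorem 1** (WDR – upper bound). *For every problem and every $n\ge1$, $\mathcal R_n^{\rm WDR}\le1120\,\Psi_n$.* **Proof** See Appendix B.

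The proof uses the Efron–Stein inequality, as Kuzborskij et al. (2021) did for self-normalized estimators in bandits. The step that removes any dependence on the horizon is Lemma 1(b), which relies on the weights being a martingale.

## 5. Blending Estimators (BIM and MAGIC)

The *blending IS and model* (BIM) estimator reports a convex combination of $j$-step returns, and MAGIC is its version for WDR. Selection rules such as that of Su et al. (2020), when applied to these returns, also report a point of their convex hull. The next theorem therefore applies to them however bias and covariance are estimated.

**Theorem 2** (Convex blends – lower bound). *For every problem and every $n\ge1$, $\mathcal R_n^{\rm blend}\ge\Psi_n/33$. The clairvoyant convex blend of the unnormalized returns also has risk at least $c\,\Psi_n$.* **Proof** See Appendices C.1 and C.2.

Combining the two theorems gives

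$$\Psi_n/33\le\mathcal R_n^{\rm blend}\le\mathcal R_n^{\rm WDR}\le1120\,\Psi_n.$$

Thus normalizing the weights already obtains, up to a constant, all of the worst-case benefit of shortening the returns. Blending can still help in a particular environment, such as one in which the model is exact.

One might instead allow negative weights, nonlinear combinations, or rules that inspect the effective sample size. The next result covers these.

**Theorem 3** (Functions of the returns – lower bound). *Let $\mathcal B$ be a family of disjoint sets of time steps. Suppose that on each $I\in\mathcal B$ the weights $\rho_t$ almost surely share a common value $\rho_I$, which always holds for singletons. With $\alpha_I:=\sum_{t\in I}\alpha_t$,*

$$\mathcal R_n^{\rm ret}\ge\frac1{96n}\sum_{I\in\mathcal B}\alpha_I^2\,\mathbf E_b[\min\{\rho_I,n\}^2].$$

**Proof** See Appendix C.3.

The unnormalized returns can be computed from $(g^{(j)})_j$ and the importance weights. Theorem 3 therefore also covers functions of both kinds of return together.

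## 6. Median-of-Three (M3) Estimator

To measure what blending loses, we need the minimax risk. Wang et al. (2017) gave minimax lower bounds for contextual bandits. For multi-armed bandits, Ma et al. (2022) found the minimax risk up to constants for every pair of policies and every $n$, and attained it by treating large and small weights separately. We use a sequential form of their split, in which the threshold depends on the remaining horizon $h_t$. Let

$$G(\lambda):=\sum_t\alpha_t\mathbf E_e\big[\min\{h_t\rho_t/\lambda,1\}\big],\qquad\text{and let }\varepsilon_n\text{ solve }\ \varepsilon_n=G(n\varepsilon_n).\tag{3}$$

The function $G$ is continuous and nonincreasing, with $G(0+)=1$. There is therefore exactly one solution, and it lies in $(0,1]$.

The *median-of-three* (M3) estimator computes WDR on three disjoint sets of $\lfloor n/3\rfloor$ trajectories and returns the middle value. Taking medians is classical (Nemirovsky & Yudin, 1983). It has been applied to self-normalized importance sampling (Dau, 2022), and it has instance-wise optimality properties in mean estimation (Dang et al., 2023).

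**Theorem 4** (M3 – minimax optimal). *For every problem and every $n\ge1$:*

1. *Every estimator has worst-case mean absolute error at least $\varepsilon_n/64$, and $\mathcal R^\star_n\ge\varepsilon_n^2/2048$.*
2. *WDR has mean absolute error at most $31\varepsilon_n$ in every environment.*
3. *If $n\ge3$, M3 has MSE at most $C\varepsilon_n^2$ in every environment.*

**Proof** See Appendix D.

So WDR is minimax optimal, up to a constant, for absolute error. Its loss under squared error comes from rare data sets in which one trajectory holds a large share of the weight. A blend can remove that trajectory's rewards only by removing the rewards of all trajectories at the same time steps. The next theorem limits the resulting damage.

**Theorem 5** (Largest possible improvement over WDR). *For every problem:*

1. *$\mathcal R_n^{\rm WDR}\le C\sqrt{\mathcal R_n^\star}$ for all $n\ge1$.*
2. *If $\mathcal R_m^\star\le\eta^2$ with $\eta\in(0,1]$, then $\mathcal R_n^{\rm WDR}\le C\eta^2$ for some $n\le m\,2^{1/\eta}$.*

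**Proof** See Appendix E.

## 7. The RareLock Domain

Importance sampling, normalized or not, can need exponentially many trajectories (Guo et al., 2017; Liu et al., 2018). The remedies in those works use additional structure, such as options or an observed Markov state. We now give an exponential separation between estimators that have the same information and face the same history-dependent rewards.

Fix $K\ge1$ and a probability vector $(p_1,\dots,p_K)$. Let $L=2K$ and $\gamma=1$, and let the model predict zero. Each trajectory has a *lock length* $J$, with $\Pr(J=k)=p_k$, independent of the actions. The state at time $t$ is $(t,\mathbf 1\{t<J\})$, so the states form a Markov chain.

There are two actions, 0 and 1. The evaluation policy always takes action 1. The behavior policy acts uniformly while $t<J$ and takes action 1 afterwards.

We also single out one environment. Let $\zeta\in\{0,1\}$ be a hidden fair coin. Rewards are zero before time $K$. From time $K$ onward they equal $\zeta$ if $A_0=1$, and $-\zeta$ otherwise. We call this the *coin environment*.

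**Theorem 6** (RareLock). *For all $n\ge1$, $\mathcal R_n^\star\le(1-p_1)^2+2/n$. For $n\le2^K$ and $k=\max\{1,\lceil\log_2n\rceil\}$:*

1. *Every convex blend of the $g^{(j)}$ has MSE at least $p_k/256$ in the coin environment.*
2. *$\mathcal R_n^{\rm ret}\ge p_k/768$.*
3. *Suppose, as an exception to Assumption 2, that (1) uses the tabular maximum-likelihood model fitted to the same data, with unvisited state-action pairs terminating without reward. Then every convex blend has root MSE at least $\sqrt{p_k}/16-3L/\sqrt{2n}$ in the coin environment.*

**Proof** See Appendix F.

Part 3 concerns the "full-data" version of MAGIC, which Thomas & Brunskill (2016) recommend in practice. Two choices of $(p_k)$ show that both parts of Theorem 5 are sharp.

**Corollary 1** (Both limits are attained).

1. *For every $n\ge3$ there is a RareLock problem with $\mathcal R_n^\star\le3/n$ and $\mathcal R_n^{\rm blend}\ge1/(256\sqrt n)$.*
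2. *Let $Q\ge1$ and $\eta>0$ satisfy $K:=\lfloor1/(1536Q^2\eta)\rfloor\ge2$. There is a RareLock problem of horizon $2K$ with $\mathcal R_n^\star\le\eta^2$ for all $n\ge3/\eta^2$, but*

$$\min\{\mathcal R_n^{\rm blend},\mathcal R_n^{\rm ret}\}\ge Q^2\eta^2\qquad\text{for all }n\le2^K.$$

*In part 2, convex blends that use the maximum-likelihood model obey the same lower bound for $9L^2/\eta^2\le n\le2^K$.*

**Proof.** For part 1, take $K=\lceil\log_2n\rceil$, $p_K=n^{-1/2}$, and $p_1=1-p_K$. For part 2, take $p_k=768Q^2\eta^2$ for $2\le k\le K$. Then $1-p_1\le\eta/2$ and $p_1\ge p_2$, and Theorem 6 applies. The last claim uses $\sqrt3\,Q-1/\sqrt2\ge Q$. ∎

For example, take $Q=2$ and $\eta=1/(6144K)$. In the original reward units the target root MSE is then $L\eta$, a constant. It can be reached with $O(L^2)$ trajectories, the same order as in on-policy evaluation. Every blend needs more than $2^{L/2}$.

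## 8. Stationary Problems

RareLock was built to make the gap as large as possible. A polynomial gap also appears in ordinary stationary problems.

Let $L=\infty$, let the states have a stationary Markov transition function $P$, and suppose that the chain under $\pi_e$ is irreducible. Rewards remain as in Section 3. For $p\in\mathbb R$, let $\Lambda(p)$ be the spectral radius of the matrix with entries

$$\sum_{a:\,\pi_e(a|s)>0}\pi_e(a|s)\Big(\frac{\pi_e(a|s)}{\pi_b(a|s)}\Big)^pP(s'|s,a).\tag{4}$$

If $\gamma^2\Lambda(1)<1$, then Theorem 1 and Lemma 1(c) give WDR an MSE of $O(1/n)$. We consider the heavy-tailed case $\gamma^2\Lambda(1)>1$. There are then unique numbers $0<\kappa<\theta<1$ with

$$\gamma^2\Lambda(\theta)=1,\qquad\gamma^{1+\kappa}\Lambda(\kappa)=1.$$

The second equation is the one that determines the tail index of a sum of random products (Kesten, 1973).

**Theorem 7** (Exact rates). *Under the conditions of this section, with $\gamma^2\Lambda(1)>1$,*

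$$\mathcal R_n^{\rm WDR},\ \mathcal R_n^{\rm blend},\ \mathcal R_n^{\rm ret}=\Theta(n^{-\theta}),\qquad\mathcal R_n^\star=\Theta\big(n^{-2\kappa/(1+\kappa)}\big),$$

*where the constants depend on the problem. The exponents satisfy*

$$\theta\le\frac{2\kappa}{1+\kappa}<\frac{2\theta}{1+\theta}.$$

*The first inequality is strict if the policies have the same support in every state. For each $\theta\in(0,1)$, the upper limit is approached by problems with one state and two actions.* **Proof** See Appendix G.

Hu & Wager (2023) showed that truncating importance weights in time is rate optimal in a related average-reward problem, for a worst-case pair of policies. Theorem 7 shows how an analysis of one hard pair can miss the gap. For a deterministic $\pi_e$ and a uniform $\pi_b$, $\log\Lambda$ is linear and the two exponents agree. With rare actions of large ratio and small $\theta$, the optimal exponent can be almost twice that of blending.

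## 9. Conclusion

For a fixed model with bounded TD errors and history-dependent rewards, WDR has the best worst-case MSE among convex blends of $j$-step returns, up to a universal constant. Better estimates of bias and covariance cannot change this. Other estimators can square that MSE and can use exponentially less data, and we have shown that these gains are the largest possible. The median of three WDR estimates obtains them without tuning.

## A. Preliminaries

Let $\mathcal F_t$ be generated by $(U,S_0,A_0,\dots,A_t,S_{t+1})$. By Assumption 1, $(\rho_t)$ is a mean-one martingale under $\pi_b$. Also, $\mathbf E_b[\rho_tf]=\mathbf E_e[f]$ for every bounded or nonnegative $\mathcal F_t$-measurable $f$. We use two standard tools.

**Property 1** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *Let $F$ be a square-integrable function of $n$ independent variables, and let $F_{-i}$ be a square-integrable function that does not depend on the $i$th. Then $\operatorname{Var}(F)\le\sum_i\mathbf E[(F-F_{-i})^2]$.*

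**Property 2** (Le Cam's two-point bound). *Suppose that two environments have values $\pm\Delta$, and that the Kullback–Leibler divergence between their data distributions is at most $1/2$. Then every estimator has worst-case mean absolute error at least $\Delta/2$ and worst-case MSE at least $\Delta^2/2$ over these two environments.*

Indeed, by Pinsker's inequality the two distributions share mass at least $1/2$. For any real $u$, the average of $|u-\Delta|^r$ and $|u+\Delta|^r$ is at least $\Delta^r$ when $r\in\{1,2\}$.

Throughout the appendices let

$$y_t:=\rho_t/n,\qquad z_t:=\min\{y_t,1\},\qquad Z:=\sum_t\alpha_tz_t,$$

$$\sigma_t^2:=n\mathbf E_b[z_t^2],\qquad b_t:=n\mathbf E_b[(y_t-1)_+],\qquad d_t:=n\mathbf E_b[y_tz_t]=\mathbf E_e[z_t],\qquad d:=\sum_t\alpha_td_t.$$

In (2) we then have $\sigma^2=n\mathbf E_b[Z^2]$ and $b=\sum_t\alpha_tb_t$. The convex function $\phi(u):=u^2/(1+u)$ satisfies

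$$\phi(u)\le u\min\{u,1\}\le2\phi(u)\qquad(u\ge0).\tag{5}$$

**Lemma 1.**
*(a) $d_t=\sigma_t^2+b_t$, $\ 1/(2n)\le d_t\le1$, and $b_t$ is nondecreasing in $t$.*
*(b) $d^2\le6\Psi_n$.*
*(c) $\Psi_n\le4\sum_t\alpha_th_td_t\le4d$.*

*Proof.* (a) The identity follows from $y_tz_t=z_t^2+(y_t-1)_+$, and $d_t\le1$ follows from $z_t\le1$. By (5) and Jensen's inequality, $d_t\ge n\phi(1/n)=1/(n+1)$. Finally, $b_t$ is the mean of a convex function of a martingale, so it is nondecreasing.

(b) For $s\le t$, the martingale property gives

$$n\mathbf E_b[z_sz_t]=n\mathbf E_b[z_sy_t]-n\mathbf E_b[z_s(y_t-1)_+]\ge d_s-b_t.\tag{6}$$

For $u\in(0,1]$, let $t(u)$ be the time step with $h_{t(u)+1}<u\le h_{t(u)}$. The map $t(\cdot)$ is nonincreasing and takes the value $t$ on an interval of length $\alpha_t$. Put

$$k(u):=\big(d_{t(u)}-b_{t(u/2)}\big)_+\in[0,1].$$

By (6) and part (a), $n\mathbf E_b[z_{t(u)}z_{t(u')}]\ge k(u)$ whenever $u/2\le u'\le u$. Hence

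$$\sigma^2=2\int_0^1\!\!\int_0^un\mathbf E_b[z_{t(u)}z_{t(u')}]\,du'\,du\ge\int_0^1u\,k(u)\,du\ge\frac12\Big(\int_0^1k(u)\,du\Big)^2.$$

The last step uses $u\ge\int_0^uk$. It follows that

$$d\le\int_0^1k(u)\,du+\int_0^1b_{t(u/2)}\,du\le\sqrt2\,\sigma+2b.$$

The Cauchy–Schwarz inequality gives the claim.

(c) For $s\le t$, the equality in (6) shows that $n\mathbf E_b[z_sz_t]\le d_s$. Also $b_sb_t\le d_s$. So each of $\sigma^2$ and $b^2$ is at most $2\sum_{s\le t}\alpha_s\alpha_td_s=2\sum_s\alpha_sh_sd_s$. ∎

**Lemma 2.** *Let $\varepsilon=\varepsilon_n$ and $M:=\sum_t\alpha_t\rho_t$.*
*(a) $M=M_1+M_2$, where $M_1,M_2\ge0$, $\mathbf E_b[M_1^2]\le2n\varepsilon^2$, and $\mathbf E_b[M_2]\le\varepsilon$.*
*(b) If each $f_t$ is a function of one trajectory with $|f_t|\le1$, then $F:=\sum_t\alpha_t\sum_iy_t^if_t^i$ satisfies $\mathbf E|F-\mathbf E[F]|\le3.5\varepsilon$.*
*(c) $d\le2\varepsilon$.*

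*Proof.* (a) Let $\lambda=n\varepsilon$, $\rho_t'=\min\{\rho_t,\lambda/h_t\}$, and $M_1=\sum_t\alpha_t\rho_t'$. Then

$$\mathbf E_b[M_1^2]\le2\sum_{s\le t}\alpha_s\alpha_t\mathbf E_b[\rho_s'\rho_t]=2\sum_s\alpha_sh_s\mathbf E_e[\rho_s']=2\lambda G(\lambda)=2n\varepsilon^2.$$

Also, $\mathbf E_b[M-M_1]\le\sum_t\alpha_t\Pr_e(h_t\rho_t>\lambda)\le G(\lambda)=\varepsilon$.

(b) Split each $\rho_t$ into $\rho_t'$ and $\rho_t-\rho'_t$. The first part of $F$ has standard deviation at most $\sqrt2\,\varepsilon$. The second has mean absolute deviation at most $2\varepsilon$.

(c) If $h_t\ge\varepsilon$, then $z_t\le\min\{h_t\rho_t/\lambda,1\}$. These time steps contribute at most $G(\lambda)=\varepsilon$ to $d$. The remaining time steps have total $\alpha$-weight at most $\varepsilon$. ∎

**Lemma 3.** *For any nonnegative summable sequence $(\beta_t)$,*

$$\sum_i\mathbf E\Big[\Big(\sum_t\beta_tw_t^i\Big)^2\Big]\ge\frac n4\,\mathbf E_b\Big[\Big(\sum_t\beta_tz_t\Big)^2\Big].$$

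*Proof.* Condition on trajectory $i$. The sum $\sum_{k\ne i}y_t^k$ has mean at most one. By Jensen's inequality, the conditional mean of $w_t^i$ is at least $y_t^i/(y_t^i+1)\ge z_t^i/2$. Now apply Jensen's inequality to the square. ∎

## B. Proof of Theorem 1

We compare WDR with a surrogate that is a Lipschitz function of the clipped weights. Let $\mu_t=\mathbf E_e[\delta_t]$ and $f_t=\delta_t-\mu_t$, so that $|f_t|\le2$ and $\mathbf E_b[y_tf_t]=0$. The error of WDR is $\sum_t\alpha_te_t$, where $e_t:=\sum_iw_t^i\delta_t^i-\mu_t\in[-2,2]$. Define

$$Y_t:=\sum_iz_t^if_t^i,\qquad B_t:=\sum_iz_t^i,\qquad N_t:=\sum_i\mathbf 1\{y_t^i>1\},$$

$$T_t:=\frac{Y_t}{\max\{B_t,1/2\}},\qquad V_t:=2(1-2B_t)_++4N_t.$$

Note that $|T_t|\le2$. If $N_t=0$, then $T_t=e_t\min\{1,2B_t\}$, including when $B_t=0$. If $N_t\ge1$, then $|e_t-T_t|\le4$. In both cases,

$$|e_t-T_t|\le V_t.\tag{7}$$

**Means.** We have $|\mathbf E[Y_t]|\le2b_t$, $\operatorname{Var}(Y_t)\le4\sigma_t^2$, $\mathbf E[B_t]=1-b_t$, and $\operatorname{Var}(B_t)\le\sigma_t^2$. By Lemma 1(a),

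$$\mathbf E[Y_t^2]\le4d_t,\qquad\mathbf E[(1-B_t)^2]\le d_t,\qquad\mathbf E[N_t]\le d_t.$$

Moreover, $(1-2B_t)_+\le(1-B_t)^2$ and $|T_t-Y_t|\le2|Y_t|\,|1-B_t|$. Using Cauchy–Schwarz for the second of these, we obtain

$$\mathbf E[V_t]\le6d_t,\qquad\mathbf E|T_t-Y_t|\le4d_t.\tag{8}$$

So $T:=\sum_t\alpha_tT_t$ and $V:=\sum_t\alpha_tV_t$ both have means of absolute value at most $6d$.

**Variances.** Delete trajectory $i$ from the sums that define $Y_t$, $B_t$, and $N_t$, and mark the results with primes. With $m=\max\{B_t,1/2\}$ and $m'=\max\{B_t',1/2\}$,

$$|T_t-T_t'|\le\frac{|Y_t-Y_t'|}m+\frac{|Y_t'|}{m'}\cdot\frac{m-m'}m\le4z_t^i+4z_t^i.$$

Likewise $|V_t-V_t'|\le8z_t^i$, because $\mathbf 1\{y_t^i>1\}\le z_t^i$. The deletion therefore changes each of $T$ and $V$ by at most $8Z^i$. By Property 1, each has variance at most $64\sigma^2$.

By (7) and Lemma 1(b), the MSE of WDR is at most

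$$2\mathbf E[T^2]+2\mathbf E[V^2]\le256\sigma^2+144d^2\le1120\,\Psi_n.\qquad∎$$

## C. Lower Bounds for Blending

### C.1. Proof of Theorem 2: normalized returns

Suppose that $\delta_t\ge0$ whenever $\rho_t>0$. Then $g^{(j)}$ is nondecreasing in $j$, so every convex blend has error at least $(v-g^{(\infty)})_+$. We use two environments of this kind.

For the first, fix a set $I$ of time steps and let $\xi$ be a hidden fair sign. Let $\delta_t=\mathbf 1\{t\in I\}(1+\xi)/2$, and put $W_i=\sum_{t\in I}\alpha_tw_t^i$. Then $v=\alpha_I/2$ and $\sum_iW_i\le\alpha_I$, so

$$v-g^{(\infty)}\ge-\frac12\sum_i\xi^iW_i.$$

Given the weights, the right side is symmetric about zero. By Lemma 3,

$$\mathbf E[(v-g^{(\infty)})_+^2]\ge\frac18\sum_i\mathbf E[W_i^2]\ge\frac n{32}\,\mathbf E_b\Big[\Big(\sum_{t\in I}\alpha_tz_t\Big)^2\Big].\tag{9}$$

Taking $I$ to contain all time steps gives $\mathcal R_n^{\rm blend}\ge\sigma^2/32$.

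For the second, let $\delta_t=\mathbf 1\{y_t>1\}$. Then $\mathbf E_e[\delta_t]=n\mathbf E_b[y_t\mathbf 1\{y_t>1\}]$, whereas $\mathbf E[\sum_iw_t^i\delta_t^i]\le n\Pr_b(y_t>1)$. Hence $\mathbf E[v-g^{(\infty)}]\ge b$, and Jensen's inequality gives $\mathcal R_n^{\rm blend}\ge b^2$.

Finally, $\max\{\sigma^2/32,b^2\}\ge\Psi_n/33$. ∎

### C.2. Proof of Theorem 2: unnormalized returns

Let $\mathcal R$ be the clairvoyant risk for these returns, and let $\varepsilon=\varepsilon_n$. We use part 1 of Theorem 4, whose proof in Appendix D does not depend on this section.

**A bound of order $\varepsilon^2$.** In some environment $(\delta_t)$, DR has mean absolute error at least $\varepsilon/64$. The error of DR is linear in the TD errors. So in one of the nonnegative environments $(1+\delta_t)/2$ and $(1-\delta_t)/2$, its mean absolute error is at least $\varepsilon/128$. DR is unbiased, so there $\mathbf E[(v-\mathrm{DR})_+]\ge\varepsilon/256$. The returns are nondecreasing in that environment, and hence

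$$\mathcal R\ge2^{-16}\varepsilon^2.\tag{10}$$

**Heavy trajectories.** Call a trajectory *heavy* if $Z>400\varepsilon$. Since $Z\le(M_1+M_2)/n$, Lemma 2(a) gives

$$n\Pr_b(\text{heavy})\le\frac2{200^2}+\frac1{200}<\frac14,\qquad n\mathbf E_b[Z^2\mathbf 1\{\text{not heavy}\}]\le4\varepsilon^2+800\varepsilon^2.\tag{11}$$

Now let $\delta_t=\xi$ for all $t$, where $\xi$ is a hidden sign with mean $1/2$. Then $v=1/2$. With $\Delta_t=\sum_ky_t^k\xi^k$, every return is at most $F:=\sum_t\alpha_t(\Delta_t)_+$.

Fix $i$. Let $\tilde\Delta_t$ be $\Delta_t$ with trajectory $i$ replaced by an independent copy, whose scaled weights we call $\tilde y_t$. If $\xi^i=-1$, then

$$(\Delta_t)_+\le\tilde\Delta_t+\tilde y_t-z_t^i/4+(1/4-\tilde\Delta_t)_+,$$

since the right side is at least $\Delta_t$ and is nonnegative. In that case $F\le1/2-Z^i/4+X_i$, where

$$X_i:=\Big|\sum_t\alpha_t\tilde\Delta_t-\frac12\Big|+\sum_t\alpha_t\tilde y_t+\sum_t\alpha_t(1/4-\tilde\Delta_t)_+$$

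is independent of trajectory $i$.

Each of the three terms of $X_i$ has mean at most $4\varepsilon$. For the first, use Lemma 2(b). The second has mean $1/n\le2d\le4\varepsilon$. For the third, use $(1/4-u)_+\le(u-1/2)^2$ to get

$$\mathbf E[(1/4-\Delta_t)_+]\le b_t+\mathbf E\Big[\Big(\sum_kz_t^k\xi^k-\frac12\Big)^2\Big]\le b_t+\sigma_t^2+\frac{b_t^2}4\le2d_t.$$

Markov's inequality now gives $\Pr(X_i>48\varepsilon)\le1/4$.

Consider the event that trajectory $i$ is the only heavy one among the original $n$, that $\xi^i=-1$, and that $X_i\le48\varepsilon$. These events are disjoint for different $i$. Given the states and actions of a heavy trajectory $i$, the event has probability at least $\frac14\cdot\frac12$. On it, $v-F\ge Z^i/8$. Therefore

$$\mathcal R\ge n\,\mathbf E_b[Z^2\mathbf 1\{\text{heavy}\}]/512.$$

Together with (11) and $b\le d\le2\varepsilon$, this gives $\Psi_n\le512\mathcal R+808\varepsilon^2$. Applying (10) completes the proof. ∎

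### C.3. Proof of Theorem 3

We bound the Bayes risk under the following prior. Draw $\mu_I$ uniformly from $[-3/4,3/4]$, independently for $I\in\mathcal B$. For $t\in I$ let $\delta_t=\mu_I+\xi_I/4$, where the $\xi_I$ are independent hidden fair signs, drawn anew for each trajectory. All other TD errors are zero. Then $v=\sum_I\alpha_I\mu_I$.

Condition on all states and actions, which are independent of the $\mu_I$ and the signs. If the weights on $I$ are not all zero, then the increments of the returns on $I$ reveal exactly

$$O_I=\mu_I+\nu_I,\qquad\nu_I:=\frac14\sum_iw_I^i\xi_I^i\in[-1/4,1/4].$$

Otherwise they reveal nothing. The pairs $(\mu_I,O_I)$ are conditionally independent across $I$.

For any value of $\nu_I$, the density of $O_I$ equals $2/3$ throughout $[-1/2,1/2]$. So with probability $2/3$ the observation lies in this interval, and then the posterior distribution of $\nu_I$ equals its prior. The expected posterior variance of $\mu_I=O_I-\nu_I$ is therefore at least

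$$\frac23\cdot\frac1{16}\sum_i(w_I^i)^2.$$

This bound holds trivially when all weights are zero. By independence, the Bayes risk for $v$ is at least $\frac1{24}\sum_I\alpha_I^2\sum_i\mathbf E[(w_I^i)^2]$. Lemma 3 gives the stated bound. ∎

## D. Proof of Theorem 4

Write $\varepsilon=\varepsilon_n$ and $\lambda=n\varepsilon$.

**Part 1.** Group the time steps into the finite intervals $I_k=\{t:2^{-k-1}<h_t\le2^{-k}\}$, for $k\ge0$. Sums over $k$ below run over the nonempty $I_k$. Let $t_k$ be the last element of $I_k$, and let $J_k=\{t_k\}\cup I_{k+1}$. Then $\alpha_{I_k}\le2^{-k}$ and $\alpha_{J_k}\ge2^{-k-2}$, and each time step lies in at most two of the $J_k$. Put

$$u_k:=\min\{2^{-k}\rho_{t_k}/\lambda,1\},\qquad G':=\sum_k2^{-k}\mathbf E_e[u_k].$$

For $t\in I_k$ and $r=2^{-k}/\lambda$, (5) and the martingale property give

$$\mathbf E_e[\min\{h_t\rho_t/\lambda,1\}]\le\frac2r\mathbf E_b[\phi(r\rho_t)]\le\frac2r\mathbf E_b[\phi(r\rho_{t_k})]\le2\mathbf E_e[u_k].$$

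Thus $\varepsilon=G(\lambda)\le2G'$, and $\beta:=\varepsilon/(4G')$ is at most $1/2$.

We define two environments, labeled $\pm$. At time $t_k$, use a fresh part of the seed to draw a sign $\xi_k$ with mean $\pm\beta u_k$. Let $\delta_t=\frac12\sum_{k:\,t\in J_k}\xi_k$, so that $|\delta_t|\le1$. The values are $\pm\Delta$, where

$$\Delta=\frac\beta2\sum_k\alpha_{J_k}\mathbf E_e[u_k]\ge\frac{\beta G'}8=\frac\varepsilon{32}.$$

States and actions have the same distribution in both environments, and given them the signs are independent. For $0\le m\le1/2$, the divergence between signs of means $m$ and $-m$ is $m\log\frac{1+m}{1-m}\le3m^2$. Also $\mathbf E_b[u_k^2]\le2^{-k}\mathbf E_e[u_k]/\lambda$. Even if all signs are revealed, the divergence between the data distributions is therefore at most

$$3n\beta^2G'/\lambda=3\beta/4\le3/8.$$

Property 2 gives both claims.

**Part 2.** We use the notation of Appendix B. By (7) and (8),

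$$\mathbf E\Big|e_t-\sum_iy_t^if_t^i\Big|\le6d_t+4d_t+2b_t\le12d_t.$$

The variable $\sum_t\alpha_t\sum_iy_t^if_t^i$ has mean zero. By Lemma 2(b), its mean absolute value is at most $7\varepsilon$. So the mean absolute error of WDR is at most $7\varepsilon+12d\le31\varepsilon$.

**Part 3.** Let $m=\lfloor n/3\rfloor\ge n/5$. Since $G(\lambda/r)\le rG(\lambda)$ for $r\ge1$,

$$G(m\sqrt5\,\varepsilon)\le G(\lambda/\sqrt5)\le\sqrt5\,\varepsilon.$$

Hence $\varepsilon_m\le\sqrt5\,\varepsilon$.

Let $E_1,E_2,E_3$ be the independent errors of the three WDR estimates. At least two of them are as large in absolute value as their median. So

$$\operatorname{median}(E_1,E_2,E_3)^2\le|E_1E_2|+|E_1E_3|+|E_2E_3|.$$

By part 2, the MSE of M3 is at most $3(31\varepsilon_m)^2\le15\cdot31^2\,\varepsilon^2$. ∎

## E. Proof of Theorem 5

**Part 1.** Lemmas 1(c) and 2(c) give $\Psi_n\le8\varepsilon_n$. Now apply Theorem 1 and part 1 of Theorem 4.

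**Part 2.** By Theorem 4, $\varepsilon:=\varepsilon_m\le C\eta$. Take the decomposition in Lemma 2(a) at sample size $m$. At any sample size $n\ge m$ we have $Z\le M_1/n+\min\{M_2/n,1\}$. We also have $b\le2\varepsilon$, because $b$ is nonincreasing in $n$. Hence

$$\Psi_n\le8\varepsilon^2+2\,\mathbf E_b[\min\{M_2^2/n,\,n\}].$$

For any $u\ge0$, summing two geometric series gives

$$\sum_{k\ge0}\min\{u^2/(2^km),\,2^km\}\le4u.$$

So for some $n=2^km$ with $0\le k<\lceil1/\eta\rceil$, the expectation above is at most $4\varepsilon\eta$. For this $n$ we have $\Psi_n\le8\varepsilon^2+8\varepsilon\eta$, and Theorem 1 applies. ∎

## F. Proof of Theorem 6

**Upper bound.** Average the observable quantity $2\cdot\mathbf 1\{J=1,A_0=1\}\sum_t\alpha_t\delta_t$ over the trajectories. Its mean is $\mathbf E_e[\mathbf 1\{J=1\}\sum_t\alpha_t\delta_t]$, which is within $1-p_1$ of $v$. Its second moment is at most 2.

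**Parts 1 and 2.** Let $I=\{K,\dots,2K-1\}$, so that $\alpha_I=1/2$. The weight is constant on $I$, and under $\pi_b$ it equals $2^k$ with probability $p_k2^{-k}$. Since $n\le2^k\le2n$,

$$\frac1n\mathbf E_b[\min\{\rho_I,n\}^2]\ge np_k2^{-k}\ge\frac{p_k}2.$$

Theorem 3 with $\mathcal B=\{I\}$ gives part 2. Wherever the weight is positive, the coin environment agrees with the environment used in (9). So (9) gives part 1.

**Part 3.** The fitted one-step reward is zero before time $K$ and at unvisited pairs. From time $K$ onward all trajectories share the same state and action, and the fitted reward is $\bar r=\frac1n\sum_iR_K^i$. Under $\pi_b$, $R_K$ has mean zero and second moment $1/2$, so $\mathbf E[\bar r^2]=1/(2n)$.

All fitted values $\hat q$ and $\hat v$ are at most $L|\bar r|$ in absolute value. By (1), using this model in place of the zero model changes each return by at most $3L^2|\bar r|$, which is $3L|\bar r|$ after division by $\Gamma=L$. The same bound holds for any convex combination of the returns. Part 1 allows arbitrary random blending weights, so the triangle inequality in $L^2$ gives part 3. ∎

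## G. Proof of Theorem 7

In this appendix, constants implied by $O$, $\Omega$, and $\Theta$ may depend on the problem. Let $\ell=\log\Lambda$ and $\chi=\log(1/\gamma)$. The function $\ell$ is convex (Kingman, 1961), and it is real analytic because the Perron root is simple. Since $\ell(0)=0$ and $\ell(1)>2\chi$, convexity gives the existence and uniqueness of $\theta$ and $\kappa$. It also gives

$$\ell'(\theta)\ge2\chi/\theta>0,\qquad\ell'(\kappa)\ge(1+\kappa)\chi/\kappa>\chi.\tag{12}$$

**First-passage times.** Let $\tau_u$ be the first $t$ with $\rho_t>u$, and let $\tau'_u$ be the first $t$ with $\gamma^t\rho_t>u$. Set $\gamma^\infty=0$. We claim that

$$\mathbf E_e[\gamma^{2\tau_u}]=\Theta(u^{-\theta}),\qquad\mathbf E_e[\gamma^{\tau'_u}]=\Theta(u^{-\kappa})\qquad(u\ge1).\tag{13}$$

The upper bounds then hold for all $u>0$, since both expectations are at most one.

The proof is the classical Cramér–Lundberg change of measure. For $p\in\{\theta,\kappa\}$, let $\psi>0$ be a right Perron eigenvector of (4). Under $\pi_e$,

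$$m_t:=\rho_t^p\,\Lambda(p)^{-t-1}\,\psi(S_{t+1})/\psi(s_0)$$

is a mean-one martingale. It is the likelihood ratio of another irreducible Markov chain. By the formula for the derivative of a Perron root, the stationary mean of the one-step log-ratio $\log(\pi_e/\pi_b)$ in that chain is $\ell'(p)$.

Let $\tau=\tau_u$ if $p=\theta$, and $\tau=\tau'_u$ if $p=\kappa$. By (12) and the ergodic theorem, $\tau$ is almost surely finite in the new chain. Hence $\mathbf E_e[m_\tau\mathbf 1\{\tau<\infty\}]=1$.

For $p=\theta$ we have $m_t=\Theta(\gamma^{2t}\rho_t^\theta)$, and for $p=\kappa$ we have $m_t=\Theta(\gamma^t(\gamma^t\rho_t)^\kappa)$. The one-step ratios are bounded, so a level $u\ge1$ is overshot by at most a constant factor. This proves (13).

**Rate of blending.** Here $\alpha_t=(1-\gamma)\gamma^t$ and $h_t=\gamma^t$. Also $d_t\le\int_0^1\Pr_e(\tau_{nu}\le t)\,du$. By Lemma 1(c), (13), and $\theta<1$,

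$$\Psi_n=O\Big(\int_0^1\mathbf E_e[\gamma^{2\tau_{nu}}]\,du\Big)=O(n^{-\theta}).$$

In the other direction, with $\tau=\tau_n$,

$$\Psi_n\ge\sum_t\alpha_t^2\sigma_t^2\ge n\mathbf E_b[\alpha_\tau^2\mathbf 1\{\tau<\infty\}]=\mathbf E_e\Big[\frac{n\alpha_\tau^2}{\rho_\tau}\mathbf 1\{\tau<\infty\}\Big]=\Omega(n^{-\theta}).$$

WDR is both a blend and a function of the returns. Theorems 1 and 2, and Theorem 3 with singletons, therefore give the first three rates.

**Minimax rate.** From (3),

$$(1-\gamma)\,\mathbf E_e[\gamma^{\tau'_\lambda}]\le G(\lambda)\le\int_0^1\mathbf E_e[\gamma^{\tau'_{\lambda u}}]\,du.$$

So $G(\lambda)=\Theta(\lambda^{-\kappa})$ for $\lambda\ge1$. The number $\lambda_n=n\varepsilon_n$ satisfies $\lambda_n=nG(\lambda_n)$ and thus tends to infinity. Hence $\varepsilon_n=\Theta(n^{-\kappa/(1+\kappa)})$, and Theorem 4 gives the rate of $\mathcal R_n^\star$.

**Comparison of exponents.** Convexity gives $\ell(\theta)/\theta\ge\ell(\kappa)/\kappa$, which is the inequality $\theta\le2\kappa/(1+\kappa)$. Equality forces $\ell$ to be linear on $[0,\theta]$, and hence on $\mathbb R$ by analyticity.

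If the policies have the same support, then at $p=-1$ the matrix (4) is the transition matrix under $\pi_b$. So $\ell(-1)=\ell(0)=0$, and linearity would contradict $\ell(1)>0$. The other inequality in the theorem follows from $\kappa<\theta$.

Finally, fix $0<\kappa'<\theta<1$. Take one state and two actions, where the first action has probability $q$ under $\pi_e$ and $q/\beta$ under $\pi_b$, with $\beta>1$. As $q\to0$,

$$\ell(p)=q\,(\beta^p-1-p+p/\beta)+O(q^2).$$

Choose $\beta$ large and then $q$ small, so that $\ell(\theta)>0$ and $\ell(\kappa')<\ell(\theta)/2$. Define $\gamma$ by $2\chi=\ell(\theta)$. Then $\ell(1)>2\chi$ by convexity, and $\ell(\kappa')<(1+\kappa')\chi$. Hence $\kappa>\kappa'$. Since $\kappa'$ can be arbitrarily close to $\theta$, the upper limit is approached. ∎

## H. Future Work

Our general theorems assume a fixed model. Part 3 of Theorem 6 treats one learned model on one domain. No such lower bound can hold for every way of learning a model, since the learner could encode the M3 estimate in $\hat v(s_0)$. It would be useful to know which natural learning rules remove the gap.

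We have also not determined $\mathcal R_n^{\rm ret}$ for every problem, and we have not treated data from several behavior policies.
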